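# A COMMON MULTIPLIER IN SECOND ORDER NECESSARY CONDITIONS AT A STEADY STATE, AND THE SHARP FINITE-HORIZON S-PROCEDURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An autonomous optimal control problem with fixed endpoints, convex control constraints and finitely many integral constraints is studied at a steady state whose linearization is controllable by its $m$ two-sided controls. If the steady state is locally optimal on $[0,T]$, then one multiplier makes the second variation nonnegative for all critical variations of these controls on $[0,T/m]$. The number of constraints is arbitrary and normality is not assumed. For a single interior control, the multiplier is thus common to the whole critical cone. If the multiplier cone has dimension $p$ and contains no line, the divisor $m$ may be replaced on the critical subspace by the largest $r$ with $r(r+1)/2\le p$, and on the whole critical cone by $p$. None of these three divisors can be lowered. For controllable time-invariant linear systems with $m$ independent inputs and zero endpoints, it is also shown that the S-procedure with $p$ quadratic integrals loses, in the worst case, exactly the factor $\min\{m,r\}$ in the horizon.

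## 1. INTRODUCTION

Following Warga [2], Kazemi-Dehkordi and Shin [1] sought second order conditions, for problems with control and integral constraints, in which the multiplier does not depend on the critical variation. In the classical condition it does (see [3]). Their common multiplier serves a set of variations whose mixed second variations satisfy a pairwise sign condition. This leaves open when one multiplier serves all critical variations.

For general problems the known answers depend on there being few constraints, or few independent ones. A common multiplier exists on the critical subspace when the normalized multipliers form a segment, or under rank restrictions [4], [5], [6], [7]. Otherwise one obtains a multiplier whose second variation has a finite index, with a bound that grows with the number of constraints [8]. For time-invariant linear-quadratic problems on an *infinite* horizon, Megretski and Treil [9] and Yakubovich [10] proved that the number of constraints is irrelevant: the S-procedure is lossless. Their method shifts trajectories arbitrarily far apart, which is impossible on a finite horizon. Matveev [11] gives spectral conditions sufficient for duality in more general nonconvex problems.

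The purpose of this paper is to determine what remains of that theorem on a finite horizon, and to carry the answer over to nonlinear problems. We consider steady states of autonomous problems with fixed endpoints and controllable linearization. With one interior control nothing is lost: a common multiplier exists for any number of integral constraints, with no normality assumption and no condition on mixed terms. With $m$ interior controls the horizon has to be divided by $m$, and no smaller divisor works in general. We also find the best divisors in terms of the dimension of the multiplier cone, when that cone contains no line, both with and without one-sided control variations. We know of no earlier determination of these constants.

In [1] and [2], variations are combined with coefficients $\sqrt{\theta_j}$, and the sign condition disposes of the cross terms. Here the square root is taken of a matrix spectral density, so that no cross terms arise. Spectral factorization is a known source of convexity in scalar filter design [12], [13]. The fixed point scheme comes from [2], the shifting of trajectories from [9], [10], and the rank reduction from [14], [15].

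Sections 2 and 3 contain the problem and the assumptions, and Section 4 the results. Section 5 develops the factorization of variations. The proofs are finished in Section 6, and Section 7 lists what remains open.

## 2. STATEMENT OF THE PROBLEM

Let $n\ge1$, $U\subseteq R^q$, $\bar x\in R^n$, and

$$f:R^n\times R^q\to R^n,\qquad \Psi=(\phi_0,\phi,\psi):R^n\times R^q\to R\times R^M\times R^N .$$

For a given $T>0$, we minimize

$$J(x,u):=\int_0^T\phi_0(x(t),u(t))\,dt \tag{1}$$

over absolutely continuous $x$ and bounded measurable $u$ subject to

$$\dot x=f(x,u),\quad u(t)\in U\ \text{ a.e.},\quad x(0)=x(T)=\bar x, \tag{2}$$

$$\int_0^T\phi(x,u)\,dt=0,\qquad \int_0^T\psi(x,u)\,dt\le0. \tag{3}$$

This is the autonomous case of the problem in [1], since the right end condition is the integral constraint $\int_0^T f\,dt=0$.

A *steady state* is a constant pair $(\bar x,\bar u)$ with $\bar u\in U$ at which $f=0$, $\phi=0$ and $\psi\le0$. It satisfies (2)–(3) for every $T$. We call it *optimal on* $[0,T]$ if it minimizes (1) among the pairs satisfying (2)–(3) with $\|u-\bar u\|_\infty$ sufficiently small. After discarding inactive constraints and adding a constant to $\phi_0$, we may suppose that $\Psi(\bar x,\bar u)=0$.

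## 3. NOTATION AND ASSUMPTIONS

A bar denotes evaluation at $(\bar x,\bar u)$. Put $A:=\bar f_x$, $B:=\bar f_u$ and

$$K:=\{c(u-\bar u)\mid c\ge0,\ u\in U\},\qquad L:=K\cap(-K),$$

$$P:=[0,\infty)\times\{0\}\times[0,\infty)^N\subset R^{1+M+N}.$$

**Assumptions**

A1. The functions $f$ and $\Psi$ are $C^2$ near the steady state $(\bar x,\bar u)$.

A2. The set $U$ is convex.

A3. The system $\dot y=Ay+Bv$, $v\in L$, is controllable.

By A2, $L$ is a subspace. Its dimension $m$ is the number of *two-sided controls*. If $\bar u$ is interior to $U$, then $L=R^q$ and $m=q$.

For $\mu=(\lambda,l)\in E:=R^n\times R^{1+M+N}$, with $l=(l_0,l_1,l_2)$, let $H:=l^T\Psi+\lambda^Tf$. The cone of multipliers is

$$\Lambda:=\{\mu\in E\mid l_0\ge0,\ l_2\ge0,\ \bar H_x=0,\ \bar H_uk\ge0\text{ for all }k\in K\}. \tag{4}$$

If $\mu\in\Lambda$ and $l=0$, then $\lambda^TA=0$ and $\lambda^TB$ vanishes on $L$, so $\lambda=0$ by A3. Hence $\dim\Lambda\le1+M+N$. The cone $\Lambda$ contains no line if $M=0$, or if the problem is normal ($l_0>0$ on $\Lambda\setminus\{0\}$).

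For an integer $p\ge1$, let $r(p)$ be the largest integer $r$ with $r(r+1)/2\le p$. We write co for the convex hull and $s_-:=\max\{-s,0\}$.

## 4. MAIN RESULTS

A bounded measurable $v$ on $[0,\tau]$ is an *admissible variation* if $\bar u+\epsilon v(t)\in U$ a.e. for some $\epsilon>0$. Its state variation solves $\dot y=Ay+Bv$, $y(0)=0$. An admissible variation is *critical* if

$$y(\tau)=0,\qquad \int_0^\tau(\bar\Psi_xy+\bar\Psi_uv)\,dt\in-P. \tag{5}$$

We use three sets $Y_\tau\supseteq Y_\tau^L\supseteq Y_\tau^0$:

(i) $Y_\tau$ is the cone of all critical variations on $[0,\tau]$;

(ii) $Y^L_\tau$ consists of those with values in $L$;

(iii) $Y^0_\tau:=Y_\tau\cap(-Y_\tau)$ is the critical subspace.

The second variation is

$$Q_\mu(v):=\int_0^\tau\big[\bar H_{xx}y^2+2\bar H_{xu}(y,v)+\bar H_{uu}v^2\big]\,dt. \tag{6}$$

A *common multiplier* for a set $Y$ of variations is a nonzero $\mu\in\Lambda$ with $Q_\mu(v)\ge0$ for all $v\in Y$.

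**Theorem 4.1.** Let A1–A3 hold and let the steady state be optimal on $[0,T]$. Then $p:=\dim\Lambda\ge1$, and each of the following sets has a common multiplier:

(a) $Y^L_{T/m}$;

(b) $Y^0_{T/r(p)}$, provided $\Lambda$ contains no line;

(c) $Y_{T/p}$, provided $\Lambda$ contains no line;

(d) $Y_{T/(2p)}$.

In particular, if $q=1$ and $\bar u$ is interior to $U$, one multiplier is common to the whole critical cone $Y_T$.

**Remark 4.1.** We have $Y^L_\tau=Y_\tau$ if $\bar u$ is interior to $U$. More generally this holds if some $\mu\in\Lambda$ has $\bar H_uk>0$ for all $k\in K\setminus L$. Indeed, (4) and (5) give $\int\bar H_uv\,dt\le0$ for critical $v$, while the integrand is nonnegative.

**Remark 4.2.** Part (a) is the principal assertion. Parts (c) and (d) are close to the argument of [1], [2], because variations with disjoint supports have no mixed terms. The main point about (c) is that its constant is exact.

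**Theorem 4.2.** The divisors in Theorem 4.1(a)–(c) cannot be lowered. More precisely:

(a) Let $m,p\ge1$ and $\rho:=\min\{m,r(p)\}$. There is a problem satisfying A1–A3, with $U=R^m$ and with $\Lambda$ of dimension $p$ containing no line, whose steady state is optimal on $[0,\rho\pi]$, although $Y^0_\tau$ has no common multiplier for any $\tau>\pi$.

(b) Let $p\ge1$ and $0<T<p\pi$. There is a normal problem satisfying A1–A3, with $\dim\Lambda=p$, whose steady state is optimal on $[0,T]$, although $Y_\tau$ has no common multiplier for any $\tau>\pi$.

Now let $\dot y=Ay+Bv$, $v\in R^m$, be any controllable linear system. Let $\sigma=(\sigma_1,\dots,\sigma_p)$ be arbitrary quadratic forms in $(y,v)$ with constant coefficients. Define

$$R_T(a):=\Big\{\int_0^T\sigma(y,v)\,dt\ \Big|\ v\in L_2,\ y(0)=a,\ y(T)=0\Big\}\subseteq R^p .$$

**Theorem 4.3 (finite-horizon S-procedure).** Let $\rho:=\min\{m,r(p)\}$.

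(a) For every $T>0$,

$$\operatorname{co}R_T(0)\subseteq R_{\rho T}(0). \tag{7}$$

Consequently, if no point of $R_{\rho T}(0)$ has all its coordinates negative, then some convex combination of the $p$ integrals is nonnegative for every process from $0$ to $0$ on $[0,T]$.

(b) If $\operatorname{rank}B=m$ and $0<c<\rho$, there are $\sigma$ and $T$ for which both assertions of (a) fail with $c$ in place of $\rho$.

(c) For every $T>0$ and $a\in R^n$, $\operatorname{co}R_T(a)\subseteq R_{(1+\rho)T}(a)$.

Thus $R_T(0)$ is convex for a single input, whatever the number of forms. The cases $p\le2$ of (7) are Dines' theorem [16]. For all $m$ and $p$, the convexity of $\bigcup_TR_T(0)$, which is the phenomenon found in [9], [10], follows from (7).

**Remark 4.3.** Neither the right end condition nor time invariance can be dropped, even for one input. Take $\dot y_1=y_2$, $\dot y_2=v$, $y(0)=0$ and $\sigma=(2y_1y_2,\ y_2^2+y_1v,\ 2y_2v)$. The integral of $\sigma$ is $(y_1^2,y_1y_2,y_2^2)(T)$. With a free right end, its range is the same nonconvex set for all $T$. The same range occurs with $y(T)=0$ if $\sigma$ is replaced by zero after some time $t_0\in(0,T)$.

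The last result is a Jacobi condition for problems with many multipliers. For $\mu\in\Lambda\setminus\{0\}$, let $T_\mu$ be the supremum of the $\tau$ for which $Q_\mu\ge0$ on $Y_\tau$, and put $T_c:=\sup_\mu T_\mu$. Let $T^*$ be the supremum of the horizons on which the steady state is optimal. An empty supremum is zero.

**Theorem 4.4.** Let A1–A3 hold, with $\bar u$ interior to $U$. Suppose that $\bar H_{uu}$ is positive definite for each $\mu$ with $T_\mu>0$. Then

$$T_c\le T^*\le mT_c .$$

In particular $T^*=T_c$ for a single control.

**Remark 4.4.** The multiplier of Theorem 4.1(a) also has index at most $(m-1)(n+m)$ on $Y^0_T$, regardless of the number of constraints. To see this, divide $[0,T]$ into $m$ equal parts. On each of the first $m-1$ parts, require that $y$ vanish at the right end and that the integral in (5) vanish. By (9) below these are at most $n+m$ linear conditions per part, and under them $Q_\mu$ is a sum of $m$ nonnegative terms.

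## 5. SPECTRAL FACTORIZATION OF VARIATIONS

Consider a controllable system $\dot y=Ay+Bv$ with an $m$-dimensional input space. We use Brunovský's canonical form [17]. There are integers $\kappa_1,\dots,\kappa_m\ge0$ and an invertible linear change of the variables $(y,v)$ that turns the system into $m$ chains of integrators. The new variables are the derivatives $z_i^{(j)}$, $0\le j\le\kappa_i$, of an output $z=(z_1,\dots,z_m)$, and those with $j<\kappa_i$ are coordinates for $y$. If $B$ is injective, every $\kappa_i\ge1$.

Square integrable processes from $0$ to $0$ on $[0,\tau]$ therefore correspond to the elements of the Hilbert space

$$Z_\tau:=\prod_{i=1}^mH_0^{\kappa_i}(0,\tau),\qquad H^0_0:=L_2 .$$

Smooth functions of compact support are dense in $Z_\tau$. We extend all functions by zero outside their interval.

By an *integral form* we mean the integral of a quadratic form in the $z_i^{(j)}$ with constant coefficients. Define the spectral matrix

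$$D(z)(\omega):=\hat z(\omega)\hat z(\omega)^*,\qquad \hat z(\omega):=\int z(t)e^{-i\omega t}\,dt .$$

By Parseval's identity, every integral form $Q$ is a linear functional of $D(z)$. Hence

$$\sum_iD(w_i)=\sum_jD(z_j)\quad\text{implies}\quad\sum_iQ(w_i)=\sum_jQ(z_j). \tag{8}$$

From here on, subscripts on $z$ and $w$ number vector functions, not components. Since the derivatives of $z$ integrate to zero, the integral in (5) has the form

$$\int_0^\tau(\bar\Psi_xy+\bar\Psi_uv)\,dt=\Gamma\int_0^\tau z\,dt \tag{9}$$

for $L$-valued $v$ with $y(\tau)=0$, where $\Gamma$ is a constant matrix with $m$ columns.

The *concatenation* of $w_1,\dots,w_k\in Z_\tau$ is $\sum_iw_i(t-(i-1)\tau)\in Z_{k\tau}$. Integral forms and the integral (9) are additive under concatenation. Critical variations are concatenated in the same way, and the result is critical.

We need the matrix Fejér–Riesz theorem (see [18]).

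**Lemma 5.1.** Let $S(\zeta)=\sum_{|s|\le d}S_s\zeta^s$ be an $m\times m$ matrix function that is Hermitian positive definite for $|\zeta|=1$. Then $S=CC^*$ on $|\zeta|=1$ for a matrix polynomial $C$ of degree at most $d$ with $\det C\ne0$ on $|\zeta|\le1$. Such a $C$ is unique up to a constant unitary right factor.

The next lemma replaces the square root construction of [1], [2]. It holds for arbitrary $\kappa_i\ge0$. Let $\Delta$ be the standard simplex in $R^k$ and $e_1,\dots,e_m$ the standard basis of $R^m$.

**Lemma 5.2.** Let $z_1,\dots,z_k\in Z_\tau$, $\xi\in R^m\setminus\{0\}$ and $\epsilon>0$. There exist

(i) $\tilde z_j\in Z_\tau$ with $\|\tilde z_j-z_j\|<\epsilon$,

(ii) a real function $\gamma\in C_c^\infty(0,\tau)$ with $\|\gamma e_i\|<\epsilon$ for all $i$,

(iii) continuous maps $w_1,\dots,w_m$ from $\Delta$ into a finite-dimensional subspace of $C_c^\infty((0,\tau),R^m)$,

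such that, for every $\theta\in\Delta$,

$$\sum_{i=1}^mD(w_i(\theta))=\sum_{j=1}^k\theta_jD(\tilde z_j)+\sum_{i=1}^mD(\gamma e_i), \tag{10}$$

$$\sum_{i=1}^m\int w_i(\theta)\,dt\ \text{ is a positive multiple of }\xi. \tag{11}$$

**Proof.** By density we may suppose that the $z_j$ are smooth with compact support. Let $\beta\ge0$ be smooth, with integral one and support in $(0,b)$. Take $b$ so small that the $z_j$ are supported in $(0,\tau-b)$ and $\beta*z_j$ is within $\epsilon/2$ of $z_j$. For small $h>0$ and $d:=\lfloor(\tau-b)/h\rfloor$, the Riemann sums

$$\tilde z_j(t):=\sum_{s=0}^dh\,z_j(sh)\,\beta(t-sh)$$

are within $\epsilon$ of $z_j$. Their Fourier transforms are $\hat\beta(\omega)c_j(e^{-ih\omega})$, where the $c_j$ are real vector polynomials of degree at most $d$. Put $\gamma:=\eta\beta$ with $\eta>0$ small, and

$$S_\theta(\zeta):=\sum_j\theta_jc_j(\zeta)c_j(\zeta)^*+\eta^2I,\qquad|\zeta|=1 .$$

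We first choose a real factor of $S_\theta(1)$. Fix an invertible real matrix $X$ with first column $\xi$. Fix also an orthogonal matrix $O$ with $O\mathbf 1=\sqrt m\,e_1$, where $\mathbf 1=(1,\dots,1)^T$. Write $X^{-1}S_\theta(1)X^{-T}=V_\theta V_\theta^T$, with $V_\theta$ upper triangular and with positive diagonal. Then $F_\theta:=XV_\theta O$ is continuous in $\theta$ and satisfies $F_\theta F_\theta^T=S_\theta(1)$. Moreover, $F_\theta\mathbf 1$ is a positive multiple of $\xi$.

By Lemma 5.1, $S_\theta$ has exactly one factor $C_\theta=\sum_sC_{\theta,s}\zeta^s$ of the stated kind with $C_\theta(1)=F_\theta$. Conjugating its coefficients gives another such factor, so the coefficients are real.

They also depend continuously on $\theta$. They are bounded, because $\sum_sC_{\theta,s}C_{\theta,s}^T$ is the mean of $S_\theta$ over the circle. If $\theta^\nu\to\theta$, any limit $C$ of the $C_{\theta^\nu}$ factors $S_\theta$ and has $C(1)=F_\theta$. Its determinant has no zero on the circle, and hence none inside, by Hurwitz's theorem. Thus $C=C_\theta$.

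Let $w_1(\theta),\dots,w_m(\theta)$ be the columns of $\sum_sC_{\theta,s}\beta(t-sh)$. They are supported in $(0,\tau)$. The sum of their spectral matrices is $|\hat\beta(\omega)|^2S_\theta(e^{-ih\omega})$, which is (10). The sum of their integrals is $F_\theta\mathbf 1$, which gives (11). ∎

**Lemma 5.3.**

(a) For any $z_1,\dots,z_k\in Z_\tau$ there are $w_1,\dots,w_m\in Z_\tau$ with $\sum_iD(w_i)=\sum_jD(z_j)$.

(b) Let $Q$ be a $p$-tuple of quadratic forms on a real vector space. Every finite sum of values of $Q$ is a sum of at most $r(p)$ values.

Part (a) is a real form of a classical factorization theorem for entire functions [19]. Part (b) is the argument of [14], [15].

**Proof.** (a) Apply Lemma 5.2 to the functions $\sqrt k\,z_j$, with $\theta_j=1/k$, and let $\epsilon\to0$. The squared norm of $Z_\tau$ is an integral form, so by (8) and (10) the $w_i$ remain bounded. Pass to weak limits. Fourier transforms then converge at every $\omega$, and (10) gives the assertion.

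(b) Consider $\sum_{j=1}^kQ(z_j)$ with $k(k+1)/2>p$, and write $Q(\cdot,\cdot)$ for the associated bilinear map. There is a nonzero symmetric matrix $X$ with $\sum_{i,j}X_{ij}Q(z_i,z_j)=0$. After multiplication by a real number, its largest eigenvalue is one. Then $I-X=\sum_{s=1}^{k-1}a_sa_s^T$ for some $a_s\in R^k$. The $k-1$ vectors $\sum_ja_{sj}z_j$ give the same sum of values. Repeat until $k\le r(p)$. ∎

## 6. COMPLETION OF PROOFS

Let $\Sigma$ be the set of unit vectors in $\Lambda$.

**Lemma 6.1.** Let A1–A3 hold and let the steady state be optimal on $[0,T]$. Then $\Sigma$ is nonempty. If $\mu\mapsto v_\mu$ is a continuous map from $\Sigma$ into a cone generated by finitely many elements of $Y_T$, then $Q_\mu(v_\mu)\ge0$ for some $\mu\in\Sigma$.

**Proof.** For $u$ near $\bar u$ in $L_\infty$, let $x$ solve $\dot x=f(x,u)$, $x(0)=\bar x$, and put

$$G(u):=\Big(x(T)-\bar x,\ \int_0^T\Psi(x,u)\,dt\Big)\in E .$$

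This map is $C^2$ and $G(\bar u)=0$. Let $G'$ and $G''$ be its derivatives at $\bar u$, and put $\hat P:=\{0\}\times P$. An admissible $v$ is critical exactly when $G'v\in-\hat P$. Since $\mu\cdot G(u)=\int_0^TH(x,u)\,dt$ and $\bar H_x=0$,

$$\mu\cdot G''(v,v)=Q_\mu(v)\qquad\text{for }\mu\in\Lambda. \tag{12}$$

Consider the convex cone $\hat K:=\{G'w\mid w\text{ admissible}\}+\hat P$. We claim that every $(\nu,l)\in E$ that is nonnegative on $\hat K$ belongs to $\Lambda$. Clearly $l_0\ge0$ and $l_2\ge0$. Solve

$$-\dot\lambda=A^T\lambda+\bar\Psi_x^Tl,\qquad\lambda(T)=\nu .$$

Then $(\nu,l)\cdot G'w=\int_0^T(l^T\bar\Psi_u+\lambda(t)^TB)w\,dt$. Testing with constants $k\in K$ on short intervals gives $(l^T\bar\Psi_u+\lambda(t)^TB)k\ge0$ for all $t$. Equality holds for $k\in L$, so $\dot\lambda(t)^TB$ vanishes on $L$. Since $\ddot\lambda=-A^T\dot\lambda$, A3 gives $\dot\lambda=0$. This proves the claim.

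Suppose now that $Q_\mu(v_\mu)<0$ on $\Sigma$. If $\Sigma$ is empty, take $v\equiv0$. Extend $v$ continuously to the unit ball of $E$, with values in the same cone, by Tietze's theorem followed by projection onto the cone.

By (12), the compact set

$$S_0:=\{a\in E\mid |a|=1,\ a\cdot G''(v_a,v_a)\ge0\}$$

is disjoint from $\Lambda$. By the claim and compactness, there are finitely many $k_i=G'w_i+\pi_i\in\hat K$, with $w_i$ admissible and $\pi_i\in\hat P$, such that $\min_ia\cdot k_i<0$ on $S_0$. For $c>0$ put

$$w_a:=c\sum_i(a\cdot k_i)_-w_i,\qquad \pi_a:=c\sum_i(a\cdot k_i)_-\pi_i,$$

$$\Phi(a):=G''(v_a,v_a)+G'w_a+\pi_a .$$

Then

$$a\cdot\Phi(a)=a\cdot G''(v_a,v_a)-c\sum_i(a\cdot k_i)_-^2 .$$

For large $c$ this is negative on the whole unit sphere.

By A2, the control $u_{\epsilon,a}:=\bar u+\epsilon v_a+\frac12\epsilon^2w_a$ has values in $U$ for all $|a|\le1$ when $\epsilon>0$ is small. Let $e\in\hat P$ be the unit vector of the cost coordinate. By Taylor's formula, the continuous maps

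$$\Phi_\epsilon(a):=\frac2{\epsilon^2}\big[G(u_{\epsilon,a})-\epsilon G'v_a\big]+\pi_a+\epsilon e$$

converge to $\Phi$ uniformly on the unit ball as $\epsilon\to0+$. For small $\epsilon$ we thus have $a\cdot\Phi_\epsilon(a)<0$ on the sphere, and Brouwer's theorem gives a zero $a$ of $\Phi_\epsilon$. At this zero,

$$G(u_{\epsilon,a})=\epsilon G'v_a-\tfrac12\epsilon^2\pi_a-\tfrac12\epsilon^3e\ \in\ -\hat P-\tfrac12\epsilon^3e .$$

So $u_{\epsilon,a}$ satisfies (2)–(3) and has negative cost. Since $u_{\epsilon,a}\to\bar u$ uniformly, this contradicts optimality. ∎

**Proof of Theorem 4.1.** Lemma 6.1 gives $p\ge1$. In each part, let $\tau$ be the stated horizon and suppose that no common multiplier exists.

(a) By compactness there are $v_1,\dots,v_k\in Y^L_\tau$ with $\min_jQ_\mu(v_j)<0$ on $\Sigma$. Put

$$\theta_j(\mu):=Q_\mu(v_j)_-\Big/\sum_iQ_\mu(v_i)_- .$$

The map $\theta:\Sigma\to\Delta$ is continuous, and for some $\delta>0$,

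$$\sum_j\theta_j(\mu)Q_\mu(v_j)\le-\delta\qquad\text{on }\Sigma. \tag{13}$$

Apply Section 5 to the system in A3. Let $z_j\in Z_\tau$ correspond to $v_j$, and regard $Q_\mu$ as an integral form. By (9), a smooth output $z$ of compact support defines a critical variation exactly when $\int z\,dt$ lies in the polyhedral cone

$$\mathcal C:=\{\xi\in R^m\mid\Gamma\xi\in-P\}.$$

Suppose first that $\mathcal C$ contains some $\xi\ne0$. Apply Lemma 5.2 with this $\xi$, and let $z_\theta\in Z_T$ be the concatenation of $w_1(\theta),\dots,w_m(\theta)$. By (11), $z_\theta$ is critical. By (8) and (10),

$$Q_\mu(z_\theta)=\sum_j\theta_jQ_\mu(\tilde z_j)+\sum_iQ_\mu(\gamma e_i).$$

The forms $Q_\mu$, $\mu\in\Sigma$, are uniformly bounded on $Z_\tau$. Hence, if $\epsilon$ is small, (13) gives

$$Q_\mu(z_{\theta(\mu)})<0\qquad\text{for all }\mu\in\Sigma. \tag{14}$$

All the $z_\theta$ lie in one finite-dimensional space of smooth outputs. The critical elements of that space form a polyhedral, hence finitely generated, cone. So (14) contradicts Lemma 6.1.

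Suppose next that $\mathcal C=\{0\}$. Then each $z_j$ has integral zero, so it is the derivative of an element of $\prod_iH_0^{\kappa_i+1}(0,\tau)$. Apply Lemma 5.2 to these primitives, with orders $\kappa_i+1$ and any $\xi\ne0$. The map $w\mapsto Q_\mu(\dot w)$ is an integral form on this space. Let $z_\theta$ be the derivative of the concatenation of the $w_i(\theta)$. It has integral zero and is therefore critical. We obtain (14) and the same contradiction.

(b), (c) Since $\Lambda$ contains no line, it has a compact convex base $\Lambda_1$ not containing $0$. Choose finitely many $v_j$ in the set in question with $\min_jQ_\mu(v_j)<0$ on $\Lambda_1$. By the minimax theorem, some convex combination of the functions $\mu\mapsto Q_\mu(v_j)$ is negative on $\Lambda_1$. Absorbing the weights into the $v_j$, we get

$$\sum_{j=1}^kQ_\mu(v_j)<0\qquad\text{for all }\mu\in\Sigma .$$

This sum is determined by the $p$ forms belonging to a basis of $\operatorname{span}\Lambda$. In case (b), Lemma 5.3(b) allows us to take $k\le r(p)$. In case (c), Carathéodory's theorem for cones allows $k\le p$. The concatenation $v$ of the $v_j$ then belongs to $Y_T$ and has $Q_\mu(v)<0$ on $\Sigma$. This contradicts Lemma 6.1 for a constant map.

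(d) Define $Q(v)\in\operatorname{span}\Lambda$ by $\mu\cdot Q(v)=Q_\mu(v)$ for $\mu\in\operatorname{span}\Lambda$. Let $\Lambda^*$ be the dual cone of $\Lambda$ in that space. No nonzero vector of the space is nonnegative on $Q(Y_\tau)\cup\Lambda^*$, so this set spans the space positively. A positively spanning set in dimension $p$ contains one with at most $2p$ elements [20].

Let $v_1,\dots,v_k$ be the variations that occur in such a subset. Each $\mu\in\Sigma$ is nonnegative on $\Lambda^*$, so $Q_\mu(v_j)<0$ for some $j$. Let $v_\mu$ be the concatenation of the variations $Q_\mu(v_j)_-\,v_j$. Then

$$Q_\mu(v_\mu)=-\sum_jQ_\mu(v_j)_-^3<0,$$

contrary to Lemma 6.1. ∎

**Proof of Theorem 4.3.** (a) The set $R_T(0)$ is a cone, so its convex hull consists of finite sums of its points. By Lemma 5.3 and (8), such a sum can be rewritten with at most $\rho$ terms. Concatenation gives (7). The second assertion follows by separating $\operatorname{co}R_T(0)$ from the open negative orthant.

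(b) Since $\operatorname{rank}B=m$, the output $z$ and its derivative are linear functions of $(y,v)$. Let $\chi$ consist of the first $\rho$ components of $z$, and put

$$W:=\int_0^\tau(\dot\chi\dot\chi^T-\chi\chi^T)\,dt .$$

In the affine space of symmetric $\rho\times\rho$ matrices of trace one, choose a simplex containing all the positive semidefinite ones in its relative interior. It has $\rho(\rho+1)/2\le p$ vertices. List them as $S_1,\dots,S_p$, with repetitions if necessary, and define

$$\sigma_i:=\dot\chi^TS_i\dot\chi-\chi^TS_i\chi,\qquad\text{so that}\qquad\int_0^\tau\sigma_i\,dt=\operatorname{tr}(S_iW).$$

These forms have two properties.

(I) *If all the integrals are nonpositive and one is negative, then $\tau>\rho\pi$.* For a unit vector $e\in R^\rho$, the matrix $ee^T$ is a strictly positive combination of the $S_i$. Hence $W$ is negative definite. The functions $e^T\chi$ then span a $\rho$-dimensional subspace of $H^1_0(0,\tau)$ on which $\int(\dot\varphi^2-\varphi^2)\,dt$ is negative definite. Therefore the $\rho$-th Dirichlet eigenvalue $(\rho\pi/\tau)^2$ is less than one.

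(II) *If $\tau>\pi$, every convex combination of the integrals takes a negative value.* The corresponding matrix $S$ has trace one, so $e^TSe>0$ for some $e$. Take $\chi=\varphi e$, with $\varphi\in C_c^\infty(0,\tau)$ and $\int(\dot\varphi^2-\varphi^2)\,dt<0$.

For $c<\rho$, choose $T>\pi$ with $cT\le\rho\pi$. By (I) and (II), the second assertion of (a) fails with $c$ in place of $\rho$. Hence so does the first.

(c) Let $Q$ denote the vector of integrals. Let $X_j=(y_j,v_j)$ be processes from $a$ to $0$ on $[0,T]$, and let $X=\sum_j\theta_jX_j$ be a convex combination. Then

$$\sum_j\theta_jQ(X_j)=Q(X)+\sum_j\theta_jQ(X_j-X).$$

The last sum belongs to $\operatorname{co}R_T(0)$. By (7) it is realized by one process from $0$ to $0$ on $[0,\rho T]$. Append that process to $X$. ∎

**Proof of Theorem 4.2.** (a) Take $\dot x=u$ in $R^m$ and $(\bar x,\bar u)=(0,0)$. With the forms just constructed, minimize $\int\sigma_1\,dt$ subject to $\int\sigma_i\,dt\le0$ for $i\ge2$. Here $\Lambda=\{0\}\times[0,\infty)^p$, and every bounded variation with $y(\tau)=0$ lies in $Y^0_\tau$. Property (I) gives optimality on $[0,\rho\pi]$. Property (II) excludes a common multiplier for $\tau>\pi$.

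(b) Take the state $x\in R^p$ and controls $u\in R^p$, $a\in[0,\infty)^p$ and $s\in R$. Let $\dot x=u$, and take the origin as steady state. Choose $\alpha<1$ with $\alpha\pi>T/p$, and put

$$b:=\frac{2T}{(1-\alpha^2)(\alpha\pi-T/p)},$$

$$g:=|x-a|^2+\sum_{j<k}a_ja_k,\qquad\sigma_i:=u_i^2-x_i^2+bg .$$

Minimize $\int s\,dt$ subject to $\int(\sigma_i-s)\,dt\le0$, $i=1,\dots,p$. The multipliers are given by $\lambda=0$, $l_{2i}\ge0$ and $l_0=\sum_il_{2i}$. So the problem is normal and $\dim\Lambda=p$.

Consider a feasible process on $[0,T]$. Let $j(t)$ be the first index at which $a_j(t)$ is largest. For some $i$, the set $F:=\{t\mid j(t)=i\}$ has measure at most $T/p$. Outside $F$ we have $a_i^2\le a_ia_{j(t)}$, and hence $x_i^2\le2g$. Define $h\ge0$ by

$$h^2:=\frac{2}{\alpha\pi-T/p}\int_0^Tg\,dt .$$

By Chebyshev's inequality, the open set $\{|x_i|>h\}$ has measure at most $\alpha\pi$. Poincaré's inequality for $|x_i|-h$ on its components gives

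$$\|x_i\|_2\le\alpha\|u_i\|_2+h\sqrt T .$$

By the Cauchy–Schwarz inequality,

$$\|x_i\|_2^2\le\|u_i\|_2^2+\frac{h^2T}{1-\alpha^2}=\|u_i\|_2^2+b\int_0^Tg\,dt .$$

Thus $\int s\,dt\ge\int\sigma_i\,dt\ge0$, and the steady state is optimal.

Now let $\tau>\pi$ and $\mu\in\Lambda\setminus\{0\}$. Choose $i$ with $l_{2i}>0$. The variation given by $x=a=\sin(\pi t/\tau)e_i$, $u=\dot x$, $s=0$ is critical and has $g=0$. Its second variation is $l_{2i}\tau(\pi^2/\tau^2-1)<0$. ∎

**Proof of Theorem 4.4.** The bound $T^*\le mT_c$ follows from Theorem 4.1(a). The other bound is the classical sufficiency argument, which we include for completeness.

Let $T<\tau<T_\mu$. Then $Q_\mu\ge0$ on all square integrable variations satisfying (5) on $[0,\tau]$. Indeed, by (9) it suffices to approximate $z$ by smooth outputs of compact support with the same integral.

Suppose that the steady state is not optimal on $[0,T]$. Then there are feasible pairs $(x_\nu,u_\nu)$ of negative cost with $u_\nu\to\bar u$ uniformly. Put

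$$(y_\nu,v_\nu):=(x_\nu-\bar x,\ u_\nu-\bar u)/\|u_\nu-\bar u\|_2 .$$

Along a subsequence, $v_\nu\to v$ weakly in $L_2$ and $y_\nu\to y$ uniformly. The limit solves the linearized equation and satisfies (5) on $[0,T]$.

We have $\int H(x_\nu,u_\nu)\,dt\le0$, and $H$ vanishes at the steady state together with its gradient. So the upper limit of the integrals (6), evaluated at $(y_\nu,v_\nu)$, is nonpositive. Since $\bar H_{uu}$ is positive definite, it follows that $v\ne0$ and $Q_\mu(v)\le0$.

Extended by zero, $v$ therefore minimizes $Q_\mu$ among the variations satisfying (5) on $[0,\tau]$. The derivative of $Q_\mu$ at $v$ vanishes on the variations for which $y(\tau)$ and the integral in (5) are zero. Hence there are a constant vector $c$ and an absolutely continuous function $\eta$ such that

$$-\dot\eta=A^T\eta+\bar H_{xx}y+\bar H_{xu}v+\bar\Psi_x^Tc,$$

$$0=B^T\eta+\bar H_{ux}y+\bar H_{uu}v+\bar\Psi_u^Tc .$$

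Eliminating $v$ shows that $(y,\eta)$ solves a linear differential equation with constant coefficients. So $v$ is analytic on $(0,\tau)$. As it vanishes on $(T,\tau)$, it is zero, a contradiction. ∎

## 7. CONCLUSION

At a steady state with fixed endpoints and controllable linearization, the loss incurred by requiring a common multiplier on two-sided variations is bounded by the number of two-sided controls, however many integral constraints are present. The loss is a factor in the horizon. For interior controls its worst-case value equals the number of controls, so nothing is lost with a single one.

Three constants are not determined here. We do not know whether $2p$ in Theorem 4.1(d) or $1+\rho$ in Theorem 4.3(c) can be lowered. Nor do we know the best replacement for $r(p)$ in Theorem 4.1(b) when the multiplier cone contains a line.
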